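\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\Ia}{I_{\mathrm a}}
\newcommand{\Ir}{I_{\mathrm r}}
\newcommand{\Iman}{I_{\mathrm m}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rk}{\operatorname{rk}}

\title{Matrix completion when almost all columns are random:\\ Sharp sample-robustness-computation tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact completion of an $m\times n$ matrix of rank $r$ whose columns are hidden among a much larger number of corrupted ones. Chen, Xu, Caramanis and Sanghavi showed that at sampling rate $p$, order $pn/r$ adversarial columns defeat every algorithm. They observed that random columns are far less harmful, and asked for a theory of this effect. We give one. The observed locations and the magnitudes in the corrupted columns may be arbitrary; only their signs are random. Let $s=p^2m$ be the mean overlap of two authentic columns. Up to logarithmic and incoherence factors, a polynomial-time algorithm tolerates $s(1+s)n^2/r^2$ such columns, and any polynomial number of them once $s$ exceeds $r$. It works down to the sampling rate of ordinary matrix completion. We prove a matching lower bound for low-degree polynomials. When $s$ is small, the matrix is well conditioned and the corruption is i.i.d., the two bounds agree in the leading constant: the threshold is $(1+o(1))\,p^2mn^2/r^2$. Exhaustive search succeeds far beyond this point, while the natural convex program can fail far before it.
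\end{abstract}

\section{Introduction}

An incoherent matrix of rank $r$ can be completed exactly, in polynomial time, from about $r$ random entries per row and column, up to logarithmic factors~\cite{CR,Chen}. Chen, Xu, Caramanis and Sanghavi~\cite{CXCS} asked how much of this survives when an adversary supplies some of the columns. Suppose there are $n$ authentic columns of length $m$, and each of their entries is seen with probability $p$. They showed that order $pn/r$ adversarial columns make recovery impossible, and they gave a convex program that comes close to this limit. For small $p$, only a vanishing fraction of the columns may be corrupted.

Their experiments with independent Gaussian corruption look very different. Recovery continued when four fifths of the columns were corrupted. They left it open to quantify how the nature of the corruption affects recovery. They also proposed to study how robustness interacts with sample, model and computational complexity.

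With full observation, a random column is easy to discard because it correlates with no other column. With sparse observation, two columns share only $p^2m$ rows on average, and typically none. The authentic columns then have to be found collectively, from the way they overlap.

We show that the two questions of~\cite{CXCS} have a common answer. For well-conditioned matrices, no polynomial number of random columns makes recovery impossible. The obstacle is computation. Ignoring logarithmic and incoherence factors, the number of random columns that our efficient algorithm tolerates, and beyond which all low-degree polynomials fail, is
\begin{equation}\label{eq:phase}
n_c^\ast=\begin{cases}
p^2m\cdot n^2/r^2, & p^2m\ll 1,\\
(p^2m)^2\cdot n^2/r^2, & 1\lesssim p^2m\ll r,\\
\text{larger than any polynomial}, & p^2m\gg r.
\end{cases}
\end{equation}
In the first regime we also find the leading constant, which is one. For example, take $m=n$, constant rank and $p=n^{-3/4}$. The limit is then about $n^{1/4}$ for adversarial columns and about $n^{3/2}$ for random ones.

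\paragraph{Paper Organization}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the algorithm, its guarantees and the limits, and then discusses related work. Sections~\ref{sec:pf1}--\ref{sec:pf3} prove the three theorems, and Section~\ref{sec:concl} concludes. Supporting proofs are in the appendix.

\subsection{Motivating Applications}

\paragraph{Collaborative Filtering}
Automated accounts are cheap and can outnumber real users. They choose which items to rate, but their ratings may be uncoordinated noise. Our results say how many such accounts a recommender can absorb.

\paragraph{Robust PCA}
In the haystack model~\cite{LMTZ}, points on a subspace are hidden among isotropic outliers. We treat this model when almost all coordinates of each point are missing.

\paragraph{Crowdsourcing}
With rank one and binary entries, our problem is to find the consistent workers in a crowd of spammers who answer at random~\cite{KOS}. Higher rank allows workers to disagree in a structured way.

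\subsection{Main Contributions}

\begin{enumerate}
\item We give a polynomial-time algorithm that attains~\eqref{eq:phase}, for any condition number and for adversarial locations and magnitudes in the random columns. At the same time it tolerates nearly $pn/r$ fully adversarial columns (Theorem~\ref{thm:main}).
\item For well-conditioned matrices and i.i.d.\ corruption, the algorithm reaches $(1-\epsilon)p^2mn^2/r^2$ (Theorem~\ref{thm:sharp}).
\item We prove a low-degree lower bound that matches the first result up to logarithms, and the second up to a factor $1+o(1)$ when $p^2m$ is small (Theorem~\ref{thm:lower}).
\item We show that exhaustive search has no such limit (Proposition~\ref{prop:it}), and that in rank one the convex program of~\cite{CXCS} falls short by a factor of order $pn$ or more (Proposition~\ref{prop:convex}).
\end{enumerate}

\section{Problem Setup}\label{sec:setup}

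The columns of $M\in\RR^{m\times N}$ are partitioned into three unknown sets. There are $n$ \emph{authentic} columns $\Ia$, which form a matrix $L_0$ of rank $r$. There are $n_c$ \emph{random} columns $\Ir$ and $t$ \emph{manipulated} columns $\Iman$, so $N=n+n_c+t$. We see a set $\Omega$ of entries. We write $\PO M$ for $M$ with all other entries set to zero, and we put $\ell=\log(m+N)$.

Following~\cite{CXCS}, an algorithm \emph{succeeds} if it returns the column space of $L_0$, completes every authentic column exactly, and flags exactly those columns whose observed entries cannot be completed within that space.

\subsection{Assumptions}

\subsubsection{Incoherence Condition}

For $j\in\Ia$ let $x_j=M_{\cdot j}/\|M_{\cdot j}\|_2$. Let $U\Sigma V^\top$ be the rank-$r$ SVD of the matrix with columns $x_j$.

\begin{assumption}[Incoherence]\label{a:inc}
The authentic columns are nonzero, and for all $i\in[m]$ and $j\in\Ia$,
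\[
\|U^\top e_i\|_2^2\le\frac{\mu r}{m},\qquad \|V^\top e_j\|_2^2\le\frac{\mu r}{n},\qquad \|x_j\|_\infty^2\le\frac{\nu}{m}.
\]
\end{assumption}

The first two conditions are the standard ones, imposed here after the columns are normalized. If the column norms are comparable, normalizing changes $\mu$ by a constant factor. The third condition always holds with $\nu=\mu r$. For a product of Gaussian factors, both $\mu$ and $\nu$ are $O(\ell)$. Throughout,
\[
S=\sum_{j\in\Ia}x_jx_j^\top,\qquad n_0=\frac{n}{\mu r},\qquad s=\frac{p^2m}{\nu}.
\]

\subsubsection{Sampling Model}

\begin{assumption}[Sampling]\label{a:samp}
Each entry of each authentic column is observed independently with probability $p$.
\end{assumption}

\subsubsection{Corrupted Columns}

\begin{assumption}[Corruption]\label{a:corr}
An adversary who knows $L_0$ chooses the observed locations in $\Ir\cup\Iman$, the values in $\Iman$, and the absolute values in $\Ir$. Afterwards the entries in $\Ir$ receive independent uniform signs and, independently, the authentic columns are sampled.
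\end{assumption}

We call the random columns \emph{exchangeable} if the vectors $(\PO M)_{\cdot j}$, $j\in\Ir$, are independent of each other and of everything else, and each has a law invariant under permutations and sign changes of its coordinates. Examples are i.i.d.\ Gaussian or $\pm1$ entries observed at any rate.

\section{Main Results: Algorithms, Guarantees and Limits}\label{sec:main}

The algorithm keeps a column only if the other columns predict its signs better than chance. It then completes the columns that it has kept. As usual, we treat eigendecompositions and semidefinite programs as exact polynomial-time primitives.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Screen and Complete
\smallskip\hrule\smallskip
\noindent\textbf{Input:} $\PO M$, $\Omega$, the numbers $p,r,\mu,\nu,n,t$, and $\eta\in(0,1/400]$.

\noindent\textbf{Splitting:} Let $p_0=\eta p$ and $q=(1-\eta)p$. Independently put each observed entry in $\Omega_0$ only, in $\Omega_1$ only, or in both, with probabilities $p_0(1-q)/p$, $q(1-p_0)/p$ and $p_0q/p$. Otherwise put it in neither.

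\noindent\textbf{Trimming:} Let $a_j=\|(\mathcal P_{\Omega_0}M)_{\cdot j}\|_2/\sqrt{p_0}$ and $y_j=(\mathcal P_{\Omega_1}M)_{\cdot j}/(qa_j)$. Reset $y_j=0$ unless $a_j>0$ and
\begin{equation}\label{eq:trim}
\|y_j\|_2^2\le(1+4\eta)/p,\qquad \|y_j\|_\infty^2\le 2/s .
\end{equation}

\noindent\textbf{Screening:} Keep the columns that pass the chosen test below.

\noindent\textbf{Completion:} Assign the columns to $4t+1$ groups independently and uniformly. In each group, minimize the nuclear norm subject to agreement on $\Omega_1$ with the kept columns $M_{\cdot j}/a_j$.

\noindent\textbf{Output:} The column space returned most often. Complete each column of $M$ within this space, or flag it if that is impossible.
\smallskip\hrule\medskip

There are three tests for a column $j$. Write $\off(B)$ for $B$ with its diagonal set to zero, and put $g_{jk}=\langle y_j,y_k\rangle$ and $h_{jk}=\sum_i y_{ij}^2y_{ik}^2$. Call $j$ \emph{regular} if $h_{jk}\le120/s$ for all $k\ne j$.

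\begin{description}
\item[Spectral test.] Let $\Pi$ be the coordinate projection that deletes the rows $i$ with $\sum_{k\neq j}y_{ik}^2>2N\nu/(\eta pm)$. Let $P$ project onto the eigenvectors of the $r$ largest eigenvalues of
\[
A=\Pi\,\off\Big(\sum_{k\ne j}y_ky_k^\top\Big)\Pi .
\]
Let $\Pi'$ delete the rows with $P_{ii}>r\nu/(\eta m)$. Column $j$ passes if $\|P\Pi'y_j\|_2^2\ge\eta$.
\item[Energy test.] Column $j$ passes if it is regular and $T_j:=\sum_{k\ne j}(g_{jk}^2-h_{jk})\ge n_0/4$.
\item[Pair test.] Column $j$ passes if it is regular and $\max_{k\neq j}g_{jk}^2\ge1/(2\mu r)$.
\end{description}

\subsection{Sufficient Conditions for Recovery}

Our guarantees use the following two conditions, for a large constant $K$:
\begin{equation}\label{eq:base}
p\ge K\frac{\mu\nu r\ell^2}{\min(m,n)},\qquad t\le\frac{pn}{K\mu r\ell^2}.
\end{equation}
The first is the usual condition for matrix completion, apart from the factor $\nu$. The second is within a factor $O(\ell^2)$ of the limit for adversarial columns in~\cite[Theorem 2]{CXCS}.

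\begin{thm}\label{thm:main}
There are universal constants $K$ and $C$ for which the following holds. Suppose that Assumptions~\ref{a:inc}--\ref{a:corr} and~\eqref{eq:base} hold, and that
\begin{equation}\label{eq:nc}
n_c\le\frac{s(1+s)}{K\ell^3}\cdot\frac{n^2}{\mu^2r^2}\qquad\textbf{or}\qquad s\ge K\mu r\ell .
\end{equation}
Take $\eta=1/400$. Use the spectral test if $s<\ell$, the pair test if $s\ge K\mu r\ell$, and the energy test otherwise. Then Algorithm 1 succeeds with probability at least $1-Cm^{-5}$.
\end{thm}

For exchangeable corruption, the spectral test loses no constant or logarithmic factor in $n_c$.

\begin{thm}\label{thm:sharp}
For every $\epsilon\in(0,1)$ there are $\eta$ and $K$ for which the following holds. Suppose that Assumptions~\ref{a:inc}--\ref{a:corr} and~\eqref{eq:base} hold, $m\ge K\ell^3$, the random columns are exchangeable, and $\|S-\frac nrUU^\top\|\le\eta\frac nr$. If
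\[
n_c\le(1-\epsilon)\,\frac{p^2mn^2}{r^2},
\]
then Algorithm 1 with the spectral test succeeds with probability at least $1-Cm^{-5}$.
\end{thm}

\subsubsection{Consequences}

The bound in Theorem~\ref{thm:sharp} can be written as
\[
\frac{n_c}{n}\le(1-\epsilon)\cdot\frac{pm}{r}\cdot\frac{pn}{r}.
\]
So the tolerable ratio of corrupted to authentic columns is the product of the oversampling factors of a column and of a row. Under~\eqref{eq:base} this product is always large. The hypothesis on $S$ holds with probability $1-o(1)$ for the Gaussian factors used in the experiments of~\cite{CXCS}. Theorem~\ref{thm:main} shows that an adversary who controls the locations and magnitudes, but not the signs, can lower this bound only by logarithmic and incoherence factors.

\subsection{Computational Limits for Recovery}

The lower bound uses the following \emph{genre model}. Row $i$ has a genre $\chi(i)\in[r]$ and a sign $\varepsilon_i$, and column $j$ has a taste $v_j\in\{\pm1\}^r$. All of these are independent and uniform. Put
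\[
Z_{ij}=\varepsilon_i\,v_j(\chi(i)).
\]
Each column $j\ge2$ is authentic independently with probability $\alpha\le1/2$. If it is authentic then $M_{\cdot j}=Z_{\cdot j}$. Otherwise $M_{\cdot j}=\xi_{\cdot j}$, where $\xi$ is a matrix of independent uniform signs. Every entry is observed independently with probability $p$. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws in which column $1$ is authentic and random, respectively.

Here $t=0$, $\nu=1$ and $s=p^2m$. We write $n=\alpha N$ and $n_c=(1-\alpha)N$ for the expected counts. Suppose $\min(m,n)\gg r\ell$. By Chernoff bounds, each genre has $(1+o(1))m/r$ rows and $\sum_{j\in\Ia}v_jv_j^\top=(1+o(1))nI$. Hence $\mu=1+o(1)$ and $\|S-\frac nrUU^\top\|=o(n/r)$, so both theorems above apply to this model.

A random column with $k$ observed entries fits the true column space with probability at most $2^{r-k}$. Under~\eqref{eq:base}, any successful algorithm therefore tells $\mathbb P_1$ from $\mathbb P_0$. We show that low-degree polynomials cannot do this even weakly.

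\begin{thm}\label{thm:lower}
In the genre model, let $r\le pm$ and $D\ge1$, and suppose that
\[
\Lambda:=\Big(\frac{\alpha^2N}{(1-\alpha)^2}+D^2\Big)\frac{s\,(1+2D^5s)}{r^2}<1 .
\]
Let $f$ be a polynomial of degree at most $D$ in the observed entries, with coefficients that may depend arbitrarily on $\Omega$. Then
\[
(\E_1f-\E_0f)^2\le\frac{\Var_0(f)}{D^5(1-\Lambda)} .
\]
\end{thm}

Call the model \emph{easy} if Algorithm 1 succeeds with probability $1-o(1)$. Call it \emph{degree-$D$ hard} if $|\E_1f-\E_0f|\le o(1)\sqrt{\Var_0f}$ uniformly over all such $f$.

\begin{cor}[Phase Diagram]\label{cor:phase}
In the genre model, let $p\min(m,n)/(r\ell^3)\to\infty$ and $D\to\infty$. Fix $\epsilon>0$. For a universal constant $C$:
\begin{enumerate}
\item If $s=o(D^{-5})$, the model is easy for $n_c\le(1-\epsilon)sn^2/r^2$ and degree-$D$ hard for $n_c\ge(1+\epsilon)sn^2/r^2$.
\item If $s\le r/D^4$, it is easy for $n_c\le s(1+s)n^2/(C\ell^3r^2)$ and degree-$D$ hard for $n_c\ge8D^5s(1+s)n^2/r^2$.
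\item If $s\ge Cr\ell$, it is easy with no further condition on $n_c$.
\end{enumerate}
\end{cor}

\begin{proof}
The easy cases are Theorems~\ref{thm:main} and~\ref{thm:sharp}. In the hard cases $n_c\gg n$, so $\alpha\to0$. Also $\alpha^2N/(1-\alpha)^2=n^2/((1-\alpha)n_c)$. This gives $\Lambda\le(1+\epsilon)^{-1}+o(1)$ in case 1 and $\Lambda\le\frac12+D^{-2}+2D^{-1}$ in case 2.
\end{proof}

Failure at degree $D\gg\log N$, for instance $D=\ell^2$, is the standard evidence that a planted problem has no polynomial-time algorithm~\cite{SW}. It is evidence and not a proof. In particular, Jia and Vijayaraghavan~\cite{JV} give a subspace recovery problem for which the low-degree prediction is wrong. Theorem~\ref{thm:lower} itself is unconditional.

The barrier is not caused by a lack of information.

\begin{prop}[Exhaustive Search]\label{prop:it}
Suppose that Assumptions~\ref{a:inc}--\ref{a:corr} and~\eqref{eq:base} hold with a large universal $K$, and that the nonzero eigenvalues of $S$ lie in $[\frac n{2r},\frac{2n}r]$. Then an inefficient algorithm succeeds with probability at least $1-Cm^{-5}$, with no further condition on $n_c$.
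\end{prop}

The convex program of~\cite{CXCS} minimizes $\|L\|_*+\lambda\|C\|_{1,2}$ subject to $\PO(L+C)=\PO M$, where $\|C\|_{1,2}$ is the sum of the column norms. It does not reach the threshold.

\begin{prop}[Convex Relaxation]\label{prop:convex}
In the genre model with $r=1$, let $n\to\infty$, $pm/\ell\to\infty$ and $n_c\ge2pmn$. With probability $1-o(1)$, there is no $\lambda>0$ for which an optimal $L$ has the column space of $L_0$ and agrees with $L_0$ on the authentic columns.
\end{prop}

\subsection{Sample-Robustness-Computation Tradeoffs}

The three regimes in~\eqref{eq:phase} can be read off the inner products $g_{jk}$. Take $\mu,\nu\approx1$. Each $g_{jk}$ has noise of variance about $1/s$, and an authentic pair has a squared mean of about $1/r$.

If $s\gg r$, single pairs stand out. If not, the evidence has to be pooled, and the pooled signal is $n/r$. Pooling through an eigenvector meets noise of size $\sqrt{N/s}$. Pooling the squares $g_{jk}^2$ meets noise of size $\sqrt N/s$. The better method changes at $s=1$, and equating signal with noise gives~\eqref{eq:phase}. Theorem~\ref{thm:lower} says that no low-degree statistic does substantially better than these three.

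Extra samples are therefore worth much more against random corruption than against manipulation. The tolerable number of manipulated columns grows like $p$. The tolerable number of random columns grows like $p^2$, then like $p^4$, and then faster than any polynomial. By Theorem~\ref{thm:main} the two budgets can be spent at the same time.

\subsection{Connections to Prior Work and Innovation}

The guarantees we know for completion with corrupted columns~\cite{CXCS,KLT,ZLZ} concern a minority of corrupted columns. Trimming over-sampled columns comes from~\cite{CXCS}. Random signs are a familiar assumption for entrywise errors~\cite{CLMW}. Known hardness results for completion~\cite{HMRW} and for subspace recovery~\cite{HM} use worst-case observation patterns or worst-case outliers. In Theorem~\ref{thm:lower} both are uniformly random and the authentic entries are noiseless.

With full observation, very many random outliers can be tolerated~\cite{SC,LMTZ,HB,RA}. That setting lies in the third regime of~\eqref{eq:phase} unless $r$ is close to $m$. Our pair test adapts the thresholding rule of Heckel and B\"olcskei~\cite{HB}, and our energy test is a debiased form of the coherence pursuit statistic of Rahmani and Atia~\cite{RA}. Deleting the diagonal of a Gram matrix is standard for unbalanced data~\cite{FP,CLCPC}. Theorem~\ref{thm:sharp} relies on the sharp matrix concentration theory of~\cite{BCSH,BH}. For $r=1$, the first threshold is the condition under which Karger, Oh and Shah~\cite{KOS} analyze their crowdsourcing algorithm, and the picture resembles that of sparse PCA~\cite{BR}.

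The reduction of Theorem~\ref{thm:lower} to joint cumulants follows Schramm and Wein~\cite{SW}, in the dual form that Sohn and Wein~\cite{SoW} use for sharp thresholds. Even~\cite{Even} recently proved low-degree bounds for clustering Gaussian mixtures with missing data.

To our knowledge, the phase diagram~\eqref{eq:phase}, its sharp constant and the lower bound are new. The main technical step is a count of cumulants by closed trails. It is exact to leading order for small $s$, and it also finds the middle regime, which is absent in rank one.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}

We first reduce the theorem to the claim that screening keeps every authentic column and no random column. We then prove this claim for each test.

\subsection{Notation and Preliminaries}

The letter $C$ denotes universal constants that do not depend on $K$ or $\eta$, and $K$ is taken large in terms of $\eta$. Unmarked norms are Euclidean or spectral. We write \emph{w.h.p.} for probability at least $1-C(m+N)^{-15}$. Concentration inequalities are applied with failure probability $C(m+N)^{-20}$, so union bounds over pairs of indices are free. We use the scalar and matrix Chernoff and Bernstein inequalities~\cite{Tropp}. We also use the following bound~\cite{Pinelis}: for fixed vectors $z_i$ and independent uniform signs $\xi_i$, w.h.p.
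\begin{equation}\label{eq:sign}
\Big\|\sum_i\xi_iz_i\Big\|^2\le C\ell\sum_i\|z_i\|^2 .
\end{equation}

Condition~\eqref{eq:base} gives
\begin{equation}\label{eq:small}
\frac1p,\quad \frac tp,\quad \frac{n\nu}{pm}\ \le\ \frac{n_0}{K\ell^2}.
\end{equation}
Since $\langle u,x_j\rangle^2\le\|\Sigma U^\top u\|^2\|V^\top e_j\|^2$ for every $u$, incoherence gives
\begin{equation}\label{eq:dom}
S\succeq n_0\,x_jx_j^\top\qquad(j\in\Ia).
\end{equation}
The next three lemmas hold for every $\eta\le1/400$ under~\eqref{eq:base}. They are proved in Appendix~\ref{app:lem}.

\begin{lem}\label{lem:pre}
On the authentic columns, $\Omega_0$ and $\Omega_1$ are independent Bernoulli samples with rates $p_0$ and $q$. W.h.p.\ no authentic column is trimmed, and each satisfies $M_{\cdot j}/a_j=c_jx_j$ with $|c_j^2-1|\le\eta$ and $\langle y_j,x_j\rangle^2\ge(1-\eta)^3$.
\end{lem}

From now on we condition on the authentic part of $\Omega_0$ and put $\tilde x_j=c_jx_j$. Before trimming, the entries of the authentic $y_j$ are independent and $\E y_j=\tilde x_j$. By Lemma~\ref{lem:pre} we may work with either the trimmed or the untrimmed authentic columns. More generally, we truncate variables at bounds that fail with probability $C(m+N)^{-20}$. The variables we truncate are always at most $Cm^4$, so the change in their means is negligible.

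Splitting and trimming do not look at signs. Hence the entries of $y_j$ for $j\in\Ir$ still have independent uniform signs, given all absolute values and all other columns.

\begin{lem}\label{lem:gram}
Let $G_j=\sum_{k\in(\Ia\cup\Iman)\setminus\{j\}}y_ky_k^\top$. W.h.p., for every $j$, both $G=G_j$ and $G=\off(G_j)$ satisfy
\[
-2\eta(S+n_0I)\preceq G-S\preceq2\eta(S+n_0I).
\]
\end{lem}

\begin{lem}\label{lem:complete}
Outside an event of probability $Cm^{-5}$, Algorithm 1 succeeds whenever screening keeps all of $\Ia$ and none of $\Ir$.
\end{lem}

\subsection{The Spectral Test}

A weak correlation with the truth is enough to classify a column.

\begin{lem}\label{lem:test}
Let $P$ be any rank-$r$ orthogonal projection computed from $(y_k)_{k\ne j}$, and define $\Pi'$ from it as in the spectral test. W.h.p.\ the following hold. If $j\in\Ir$, then $\|P\Pi'y_j\|^2<\eta$. If $j\in\Ia$ and $\|Px_j\|\ge5\sqrt\eta$, then $\|P\Pi'y_j\|^2\ge\eta$.
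\end{lem}

\begin{proof}
Let $j\in\Ir$. By~\eqref{eq:sign},~\eqref{eq:trim} and~\eqref{eq:base},
\[
\|P\Pi'y_j\|^2\le C\ell\cdot\frac{r\nu}{\eta m}\cdot\frac2p<\eta .
\]
Now let $j\in\Ia$. Since $\operatorname{tr}P=r$, the projection $\Pi'$ deletes at most $\eta m/\nu$ rows. Thus $\|x_j-\Pi'x_j\|^2\le\eta$, and $\rho:=\|P\Pi'x_j\|\ge4\sqrt\eta$.

The vector $w=\Pi'P\Pi'x_j$ is independent of $y_j$. It satisfies $\|w\|\le1$ and $\|w\|_\infty^2\le r\nu/(\eta m)$. So the sum $\langle w,y_j\rangle$ has mean $c_j\rho^2$, variance at most $2\nu/(pm)$, and terms at most $\nu\sqrt{2r/\eta}/(pm)$ in absolute value. By Bernstein's inequality and~\eqref{eq:base}, it is within $\eta$ of its mean w.h.p. Therefore
\[
\rho^2/2\le\langle w,y_j\rangle\le\rho\,\|P\Pi'y_j\|,
\]
which gives $\|P\Pi'y_j\|\ge2\sqrt\eta$.
\end{proof}

By~\eqref{eq:base} we have $n_0^2s\ge K^2\ell^4n$ and $t\le n$. The first condition in~\eqref{eq:nc} therefore gives
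\begin{equation}\label{eq:N}
N\le\frac{3n_0^2s(1+s)}{K\ell^3}.
\end{equation}
Suppose $s<\ell$, so that~\eqref{eq:N} holds, and fix $j\in\Ia$. By Lemma~\ref{lem:test} it suffices to show $\|Px_j\|\ge5\sqrt\eta$.

Let $W=\sum_{k\in\Ir}\off(y_ky_k^\top)$, and condition on everything except the signs. This fixes $\Pi$. The matrices $\Pi\off(y_ky_k^\top)\Pi$ are independent and centered, with norm at most $2/p$. The expected square of each is diagonal. Its $i$th entry is at most $2y_{ik}^2/p$ on retained rows and zero on deleted rows. By the choice of $\Pi$, the total variance is at most $4N/(\eta s)$. Matrix Bernstein,~\eqref{eq:small} and~\eqref{eq:N} give, w.h.p.,
\[
\|\Pi W\Pi\|\le C\sqrt{\frac{N\ell}{\eta s}}+\frac{C\ell}p\le\eta n_0 .
\]
Together with Lemma~\ref{lem:gram}, this yields
\[
\tfrac12\Pi S\Pi-3\eta n_0I\preceq A\preceq2\Pi S\Pi+3\eta n_0I .
\]
The upper bound shows that $\lambda_{r+1}(A)\le3\eta n_0$. Let $u=(I-P)\Pi x_j$. By~\eqref{eq:dom}, $u^\top\Pi S\Pi u\ge n_0\langle u,\Pi x_j\rangle^2=n_0\|u\|^4$. Hence
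\[
\tfrac12n_0\|u\|^4-3\eta n_0\|u\|^2\le u^\top Au\le3\eta n_0\|u\|^2,
\]
and so $\|u\|^2\le12\eta$. Since $\sum_k\|y_k\|^2\le2N/p$, the projection $\Pi$ deletes at most $\eta m/\nu$ rows, and $\|x_j-\Pi x_j\|^2\le\eta$. We conclude that $\|Px_j\|\ge1-\sqrt{12\eta}-\sqrt\eta\ge5\sqrt\eta$.

\subsection{The Energy and Pair Tests}

Now suppose $s\ge\ell$, and fix $j\in\Ia\cup\Ir$. All sums below omit $k=j$. For authentic $k$, write
\[
g_{jk}=b_k+d_k,\qquad b_k=\langle y_j,\tilde x_k\rangle,\qquad Q=\sum_{k\in\Ia}b_k^2 .
\]
The following four statements hold w.h.p.

\emph{(i) If $j$ or $k$ is authentic, then $h_{jk}\le120/s$.} Condition on one column so that the remaining one is authentic. Then $h_{jk}$ is a sum of independent terms in $[0,4/s^2]$ with mean at most $4/s$. By Chernoff's bound it exceeds $120/s$ with probability at most $2^{-30s}$. In particular, authentic columns are regular.

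\emph{(ii) $d_k^2\le C\ell/s$.} Given $y_j$, the variable $d_k$ is a sum of independent centered terms of size at most $2/s$, with variance at most $4/s$. Apply Bernstein's inequality.

\emph{(iii) If $j$ is regular and $j$ or $k$ is random, then $g_{jk}^2\le C\ell/s$.} Regularity depends only on absolute values, so this follows from~\eqref{eq:sign}.

\emph{(iv) $Q\ge0.9n_0$ if $j$ is authentic, and $Q\le\eta n_0$ if $j$ is random.} In the first case,~\eqref{eq:dom} gives $Q\ge(1-\eta)(n_0-1)\langle y_j,x_j\rangle^2$, and we apply Lemma~\ref{lem:pre}. In the second case,~\eqref{eq:sign} gives $Q\le C\ell\sum_{i,k}y_{ij}^2\tilde x_{ik}^2\le C\ell n\nu/(pm)$, and we apply~\eqref{eq:small}.

\paragraph{The pair test}
Let $s\ge K\mu r\ell$. If $j$ is authentic, then by (iv) some $k$ has $b_k^2\ge0.9/(\mu r)$. So $j$ passes, by (i) and (ii). If $j$ is random and regular, then $g_{jk}^2\le C/(K\mu r)$ for all $k$ by (iii), so $j$ fails.

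\paragraph{The energy test}
Here~\eqref{eq:N} holds, and we may assume that $j$ is regular. We have
\[
T_j-Q=2\sum_{k\in\Ia}b_kd_k+\sum_{k\in\Ia}(d_k^2-h_{jk})+\sum_{k\in\Ir}(g_{jk}^2-h_{jk})+\sum_{k\in\Iman}(g_{jk}^2-h_{jk}).
\]
We bound the four sums in turn.

Given $y_j$, the sum $\sum b_kd_k$ consists of independent centered terms, one for each authentic entry. They have size at most $2\sqrt Q/s$ and total variance at most $4Q/s$. Since $s\ge\ell$, Bernstein's inequality gives $2|\sum b_kd_k|\le C\sqrt Q\le Q/2+\eta n_0$ w.h.p.

Given $y_j$, the terms of the second sum are independent. Their means are $-\sum_iy_{ij}^2\tilde x_{ik}^2\in[-4\nu/(pm),0]$. By (i) and (ii) we may truncate them at $C\ell/s$. Hoeffding's inequality bounds the sum in absolute value by $4n\nu/(pm)+C\sqrt{N\ell^3}/s$. This is at most $\eta n_0$, by~\eqref{eq:small} and~\eqref{eq:N}.

Given $y_j$ and all absolute values, the terms of the third sum are independent and centered. By (iii), the same argument bounds this sum by $\eta n_0$ in absolute value.

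The fourth sum is at least $-120t/s\ge-\eta n_0$. If $j$ is random, it is at most $Ct\ell/s\le\eta n_0$ by (iii).

By (iv), an authentic column has $T_j\ge0.45n_0-4\eta n_0>n_0/4$, and a regular random column has $T_j\le6\eta n_0<n_0/4$. Lemma~\ref{lem:complete} now proves Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:pf2}

We replace matrix Bernstein by the following result. It combines Corollary 2.3, Theorem 2.4 and Theorem 2.7 of~\cite{BCSH}, where Theorem 2.4 is due to~\cite{BH}. We have bounded their parameter $\sigma_*$ by $\min(v,\sigma)$.

\begin{fact}\label{fact:bbp}
Let $W$ be a sum of independent centered symmetric $m\times m$ matrices of norm at most $R$, with $\E W^2=\sigma^2I$. Let $v^2$ be the norm of the covariance matrix of the entries of $W$, and suppose $v\sqrt r\le\sigma$. Let $B\succeq0$ be a fixed matrix of rank at most $r$. For $\tau\ge\log(2m)$, with probability at least $1-2me^{-\tau}$,
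\[
\big|\lambda_1(W+B)-z(\|B\|)\big|\le C\big(v\sqrt r+\sqrt{v\sigma}\,\tau^{3/4}+R^{1/3}\sigma^{2/3}\tau^{2/3}+R\tau\big),
\]
where $z(\theta)=2\sigma$ for $\theta\le\sigma$ and $z(\theta)=\theta+\sigma^2/\theta$ otherwise.
\end{fact}

Put $\theta=n/r$, $\delta=\epsilon^2/16$ and $\eta=\delta^2/1000$. Fix $j\in\Ia$ and write $x=x_j$. By Lemmas~\ref{lem:complete} and~\ref{lem:test}, it suffices to show that $\|Px\|\ge5\sqrt\eta$ w.h.p.

\subsection{The Noise Matrix}

Splitting and trimming preserve exchangeability, so $\E y_{ik}^2\le2/(pm)$ for $k\in\Ir$. By Chernoff's bound, $\sum_{k\in\Ir}y_{ik}^2$ exceeds $12N\nu/(pm)$ with probability at most $2^{-6pN}$. W.h.p.\ each row has at most $2pn+t$ other nonzero entries, and these contribute at most $6n\nu/(pm)$. Hence $\Pi=I$ and $A=W+\off(G_j)$ w.h.p., where $W=\sum_{k\in\Ir}\off(y_ky_k^\top)$.

By exchangeability, the entries of $W$ above the diagonal are uncorrelated and have a common variance $\omega$. Thus $\E W^2=\sigma^2I$ with $\sigma^2=(m-1)\omega$, and $v^2=2\omega\le4\sigma^2/m$. By~\eqref{eq:trim},
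\[
\sigma^2=\frac1m\E\|W\|_F^2\le\frac{(1+4\eta)^2n_c}{p^2m}\le(1-\epsilon/2)\,\theta^2 .
\]
With $z=z(\theta)$, it follows that
\[
z-2\sigma=(\theta-\sigma)^2/\theta\ge\delta\theta .
\]
Take $R=2/p$ and $\tau=21\ell$. Since $m\ge Kr$, $m\ge K\ell^3$ and $p\theta\ge K\ell^2$, the error in Fact~\ref{fact:bbp} is at most $\eta\theta$. We apply the fact with $B=0$, $B=\theta UU^\top$ and $B=\theta xx^\top$.

\subsection{Correlation with Each Authentic Column}

Lemma~\ref{lem:gram} and the hypothesis on $S$ give $\|\off(G_j)-\theta UU^\top\|\le6\eta\theta$. Hence
\[
\lambda_1(A)\le z+7\eta\theta,\qquad\lambda_{r+1}(A)\le2\sigma+7\eta\theta .
\]
Let $u$ be a top unit eigenvector of $W+\theta xx^\top$. Since $UU^\top\succeq xx^\top$,
\[
z-7\eta\theta\le u^\top Au\le z+7\eta\theta-(z-2\sigma)\|(I-P)u\|^2 .
\]
So $\|(I-P)u\|^2\le14\eta/\delta$. We also have $\theta\langle u,x\rangle^2\ge\lambda_1(W+\theta xx^\top)-\lambda_1(W)\ge(\delta-2\eta)\theta$. Therefore
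\[
\|Px\|\ge|\langle u,x\rangle|-\|(I-P)u\|\ge\sqrt{\delta-2\eta}-\sqrt{14\eta/\delta}\ge5\sqrt\eta .
\]
This proves Theorem~\ref{thm:sharp}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:pf3}

We build a dual certificate from joint cumulants, bound each cumulant by a sum over pairings, and then count the pairings as collections of closed trails.

View a set $H\subseteq[m]\times[N]$ as a bipartite graph without isolated vertices. Let $J(H)$ be its set of columns, and let $H_T$ be its restriction to a set $T$ of columns. Write $M^H=\prod_{(i,j)\in H}M_{ij}$, and define $Z^H$ and $\xi^H$ in the same way. Put $\pi(H)=\E Z^H$ and $\beta=\alpha/(1-\alpha)$.

\subsection{Dual Construction}

Let $\kappa(H)$ be the joint cumulant of the variables $Z^{H_{\{j\}}}$, $j\in J(H)$. That is,
\begin{equation}\label{eq:cum}
\kappa(H)=\sum_{\mathcal Q}(-1)^{|\mathcal Q|-1}(|\mathcal Q|-1)!\prod_{T\in\mathcal Q}\pi(H_T),
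\end{equation}
where $\mathcal Q$ runs over the partitions of $J(H)$. If $1\in J=J(H)$, the moment-cumulant formula gives
\[
\pi(H)=\sum_{T\subseteq J,\ 1\in T}\kappa(H_T)\,\pi(H_{J\setminus T}).
\]
Let $\mathcal H=\{H:|H|\le D,\ 1\in J(H)\}$, and define
\[
\Psi=\sum_{H\in\mathcal H,\ H\subseteq\Omega}\beta^{|J(H)|-1}\kappa(H)\,\xi^H .
\]
Condition on $\Omega$, and let $H\subseteq\Omega$ with $|H|\le D$. We claim that $\E_0[\Psi M^H]=\E_1M^H-\E_0M^H$.

If $1\notin J=J(H)$, both sides vanish. If $1\in J$, the right side is $\alpha^{|J|-1}\pi(H)$. For the left side, condition on the set $T\ni1$ of random columns in $J$. Then $M^H=\xi^{H_T}Z^{H_{J\setminus T}}$, so
\[
\E_0[\Psi M^H]=\sum_{T\ni1}(1-\alpha)^{|T|-1}\alpha^{|J|-|T|}\beta^{|T|-1}\kappa(H_T)\,\pi(H_{J\setminus T})=\alpha^{|J|-1}\pi(H).
\]
This proves the claim.

The entries are $\pm1$, so for each $\Omega$ the polynomial $f$ is a combination of these monomials. Averaging over $\Omega$ gives $\E_1f-\E_0f=\E_0[\Psi f]$. Since $\E_0\Psi=0$, the Cauchy--Schwarz inequality yields
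\begin{equation}\label{eq:cs}
(\E_1f-\E_0f)^2\le\Var_0(f)\cdot\E\Psi^2,\qquad\E\Psi^2=\sum_{H\in\mathcal H}p^{|H|}\beta^{2(|J(H)|-1)}\kappa(H)^2 .
\end{equation}

\subsection{Bounding the Cumulants}

A \emph{pairing} $\mathcal M$ of $H$ chooses, for each column, a perfect matching of its neighboring rows. Each matched pair is a \emph{link} between two distinct rows, labeled by that column. The links form a multigraph on the rows of $H$, in which each row has the same degree as in $H$. Let $\rk(\mathcal M)$ be the number of its vertices minus the number of its components.

\begin{lem}\label{lem:cum}
We have $\kappa(H)=0$ unless $H$ is connected and all its degrees are even. If such an $H$ has $2w\le D$ edges, $a$ columns and $b$ rows, then
\[
\kappa(H)^2\le D^{4(w-b)}D^{w-a}\sum_{\mathcal M}r^{-2\rk(\mathcal M)} .
\]
\end{lem}

\begin{proof}
Different components of $H$ involve independent variables, so the cumulant vanishes if $H$ is disconnected. By sign symmetry, $\pi$ vanishes on any graph with an odd degree. If $H$ has an odd degree, then every term of~\eqref{eq:cum} contains such a factor.

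If all degrees are even, $\pi(H)$ is the probability that each column sees each genre an even number of times. On this event, some pairing links only rows of the same genre. Thus $0\le\pi(H)\le\sum_{\mathcal M}r^{-\rk(\mathcal M)}$. The rank of a union of graphs is at most the sum of their ranks. So for every partition $\mathcal Q$,
\[
0\le\prod_{T\in\mathcal Q}\pi(H_T)\le\sum_{\mathcal M}r^{-\rk(\mathcal M)} .
\]
The product vanishes unless the two neighbors of each row of degree two lie in the same block.

Put $e=w-b=\sum_i(\deg(i)/2-1)$. If $e=0$, only the one-block partition contributes. If $e\ge1$, an Euler tour of $H$ visits rows of degree at least four at most $2e$ times in total. Cutting it at these visits leaves at most $2e$ pieces, and the columns of each piece lie in a single block. The sum of $(|\mathcal Q|-1)!$ over the contributing partitions is therefore at most the number of ordered partitions of $2e$ objects. This is at most $(2e)^{2e}\le D^{2e}$. In both cases,
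\[
|\kappa(H)|\le D^{2e}\sum_{\mathcal M}r^{-\rk(\mathcal M)} .
\]
The number of pairings is $\prod_j(\deg(j)-1)!!\le D^{w-a}$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Counting Closed Trails}

By Lemma~\ref{lem:cum}, $\E\Psi^2$ is at most the sum over pairs $(H,\mathcal M)$ of the weights
\begin{equation}\label{eq:weight}
p^{2w}\,\beta^{2(a-1)}\,D^{w-a}\,D^{4(w-b)}\,r^{-2(b-k)} .
\end{equation}
Here $H\in\mathcal H$ is connected with even degrees, and $k$ is the number of components of the link graph.

Since $H$ is connected, we can order these components so that the first has a link labeled $1$, and each later one has a link whose label occurs in an earlier component. Each component has even degrees, so it has an Euler tour that starts with this link. Record the tour as a word
\[
j_1\,i_1\,j_2\,i_2\cdots j_l\,i_l ,
\]
where $j_u$ is the label of the $u$th link and $i_u$ is the row at which that link ends. Links are not loops and components share no rows. Hence $l\ge2$, and both $i_1$ and $i_2$ are first occurrences of their rows. The list of $k$ words determines $(H,\mathcal M)$, and it has $w$ column letters and $w$ row letters.

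The weight~\eqref{eq:weight} is the product of the following letter weights.

\begin{center}
\begin{tabular}{l|c|c|c}
Letter & Occurrences & Weight & Choices, at most\\\hline
the initial column $1$ & $1$ & $1$ & $1$\\
any other new column & $a-1$ & $\beta^2$ & $N$\\
repeated column & $w-a$ & $D$ & $D$\\
first row of a word & $k$ & $p^2$ & $m$\\
any other new row & $b-k$ & $p^2/r^2$ & $m$\\
repeated row & $w-b$ & $p^2D^4$ & $D$
\end{tabular}
\end{center}

We now sum letter by letter. In each word, $i_1$ contributes at most $s$. The pair $j_2i_2$ contributes at most $\lambda_0:=(N\beta^2+D^2)s/r^2$. Each later pair contributes at most
\[
\lambda:=(N\beta^2+D^2)\Big(\frac s{r^2}+D^5p^2\Big)\le\lambda_0(1+D^5s),
\]
where we used $p\le s/r$, which is the hypothesis $r\le pm$. Summing over $l\ge2$, a word without its first letter contributes at most $\Gamma:=s\lambda_0/(1-\lambda)$.

The first letter contributes $1$ in the first word. In each later word it is a repeated column and contributes at most $D^2$. Since $\lambda+D^2s\lambda_0\le\lambda_0(1+2D^5s)=\Lambda<1$, we obtain
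\[
\E\Psi^2\le\sum_{k\ge1}\Gamma\,(D^2\Gamma)^{k-1}=\frac{s\lambda_0}{1-\lambda-D^2s\lambda_0}\le\frac{s\lambda_0}{1-\Lambda}\le\frac1{D^5(1-\Lambda)} .
\]
With~\eqref{eq:cs}, this proves Theorem~\ref{thm:lower}. \qed

\section{Conclusion}\label{sec:concl}

Manipulated columns limit matrix completion by destroying identifiability. Random columns leave the matrix identifiable, and the limit they impose appears to be computational. We have located this limit for low-degree polynomials and attained it in polynomial time, with the exact constant when columns rarely overlap.

Several questions remain. We have not found the leading constant for $1\lesssim s\ll r$, or the best dependence on $\mu$ and $\nu$. A reduction from a standard hard problem would strengthen the evidence of Theorem~\ref{thm:lower}. It would also be useful to allow noise in the authentic entries, and to treat corrupted columns that coordinate in small groups.

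\appendix

\section{Proofs of Lemmas~\ref{lem:pre}--\ref{lem:complete}}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:pre}}

The first statement follows from the splitting probabilities, which sum to at most one because $p_0+q=p$. For authentic $j$, consider
\[
c_j^{-2}=\frac1{p_0}\sum_{i:(i,j)\in\Omega_0}x_{ij}^2,\qquad\rho_j=\frac1q\sum_{i:(i,j)\in\Omega_1}x_{ij}^2 .
\]
Each is a sum of independent terms in $[0,\nu/(\eta pm)]$ with mean one. By Chernoff's bound and~\eqref{eq:base}, both lie within $\eta/2$ of one w.h.p. The remaining claims follow from $\|y_j\|^2=c_j^2\rho_j/q$, $\|y_j\|_\infty^2\le c_j^2\nu/(q^2m)$ and $\langle y_j,x_j\rangle=c_j\rho_j$. \qed

\subsection{Proof of Lemma~\ref{lem:gram}}

Let $G=\sum_{k\in\Ia}y_ky_k^\top$. Before trimming, $\E G$ equals $\sum_kc_k^2x_kx_k^\top$ plus a diagonal matrix of norm at most $2n\nu/(pm)$. The first part lies between $(1-\eta)S$ and $(1+\eta)S$. Trimming changes $\E G$ negligibly.

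Put $B=(S+n_0I)^{-1/2}$. After trimming, the matrices $By_ky_k^\top B$ are independent and positive semidefinite, with norm at most $2/(pn_0)$. Their expected sum has norm at most $2$. Matrix Bernstein gives $\|B(G-\E G)B\|\le C\sqrt{\ell/(pn_0)}$ w.h.p.

W.h.p.\ each row has at most $2pn$ observed authentic entries, so the diagonal entries of $G$ are at most $4n\nu/(pm)$. Removing column $j$ and adding the manipulated columns changes $G$ or $\off(G)$ by at most $2(t+1)/p$ in norm. By~\eqref{eq:small}, all errors other than $\pm\eta S$ add up to at most $CK^{-1/2}(S+n_0I)\preceq\eta(S+n_0I)$. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

We use the guarantee for clean matrix completion in~\cite[Corollary 3]{CXCS}; see also~\cite{Chen}. Suppose an $m\times n'$ matrix of rank $r$ satisfies the first two incoherence conditions with parameter $\mu'$, and $q\ge C\mu'r\log^2(m+n')/\min(m,n')$. Then nuclear norm minimization recovers it from a Bernoulli sample of rate $q$ with probability at least $1-20(m+n')^{-5}$.

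Let $d=4t+1$ and $v_k=V^\top e_k$. By~\eqref{eq:small}, $pn_0/d\ge K\ell^2/5$. By Chernoff bounds, w.h.p.\ each group has between $n/(2d)$ and $2n/d$ authentic columns, and these satisfy $\sum_kc_k^2v_kv_k^\top\succeq I/(2d)$. The matrix formed by their vectors $\tilde x_k$ then has the column space of $L_0$. Its column leverage scores are at most $3d/n_0$, so it is incoherent with $\mu'=6\mu$.

These matrices are defined without reference to $\Omega_1$ or to the screening. So each is recovered from its own observed entries with probability at least $1-20m^{-5}$. By Markov's inequality, more than $t$ of them fail with probability at most $80m^{-5}$. At most $t$ groups contain a manipulated column. If screening keeps all of $\Ia$ and none of $\Ir$, then at least $2t+1$ of the $4t+1$ groups return the true column space.

Finally, by matrix Chernoff, w.h.p.\ the rows of $U$ observed in any authentic column have rank $r$. Each authentic column thus has a unique completion in that space. \qed

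\section{Proof of Proposition~\ref{prop:it}}

Let $\theta=n/r$, $\eta=1/400$ and $\mathcal F=\{u:\|u\|\le1,\ \|u\|_\infty^2\le\nu/m\}$. Put $\phi_k(u)=(\langle u,y_k\rangle^2-\frac1{8r})_+$. To test column $j$, call $u\in\mathcal F$ \emph{popular} if $\sum_{k\ne j}\phi_k(u)\ge\theta/4$. Choose a rank-$r$ orthogonal projection $P$ that maximizes the minimum of $\|Pu\|$ over popular $u$, and use it in the spectral test. If no vector is popular, choose any $P$. By Lemmas~\ref{lem:complete} and~\ref{lem:test}, it suffices to show that $\|Px_j\|\ge1/4$ w.h.p.\ for authentic $j$.

Fix $u\in\mathcal F$ and $k\in\Ir$. Over the signs, $\langle u,y_k\rangle$ is sub-Gaussian with variance proxy $\varsigma^2=2\nu/(pm)$. So $\E\exp(\langle u,y_k\rangle^2/(4\varsigma^2))\le\sqrt2$, and by~\eqref{eq:base},
\[
\E\exp\big(\phi_k(u)/(4\varsigma^2)\big)\le1+\sqrt2\,e^{-pm/(64r\nu)}\le1+1/N .
\]
Hence $\sum_{k\in\Ir}\phi_k(u)\ge\theta/32$ has probability at most $\exp(1-pm\theta/(256\nu))\le\exp(1-Km\ell^2/256)$. This sum is $4N/p$-Lipschitz in $u$, and $\mathcal F$ has an $(m+N)^{-3}$-net of size $e^{Cm\ell}$. So w.h.p.\ the sum is at most $\theta/16$ on all of $\mathcal F$.

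By Lemma~\ref{lem:gram}, $\|G_j-S\|\le6\eta\theta$. Every popular $u$ therefore satisfies
\[
2\theta\|U^\top u\|^2\ge u^\top Su\ge\theta/4-\theta/16-6\eta\theta\ge\theta/8 .
\]
Thus $UU^\top$ achieves a minimum of at least $1/4$, and so does $P$. The vector $x_j$ is popular, because $\sum_{k\ne j}\phi_k(x_j)\ge\theta/2-6\eta\theta-(n+t)/(8r)\ge\theta/4$. \qed

\section{Proof of Proposition~\ref{prop:convex}}

Let $u=\varepsilon/\sqrt m$ and $z_j=(\PO M)_{\cdot j}$, and let $k_j$ be the number of observed entries in column $j$. With probability $1-o(1)$ the following hold, where $\sim$ hides a factor $1+o(1)$.
\begin{itemize}
\item $|\Ia|\sim n$, $|\Ir|\sim n_c$, and $k_j\sim pm$ for all $j$, by Chernoff's bound.
\item For each random $j$, the distance from $z_j$ to the line spanned by the restriction of $u$ to its observed rows is $\sim\sqrt{pm}$, by~\eqref{eq:sign}.
\item $\sum_{j\in\Ir}\langle u,z_j\rangle^2\sim pn_c$, by Chebyshev's inequality.
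\end{itemize}

Suppose that $(L,C)$ is optimal, where $L=\sigma u\bar v^\top$ with $\sigma>0$ and $\|\bar v\|=1$, and that $L$ is correct on $\Ia$. Optimality forces $C$ to be supported on $\Omega$. It also gives a matrix $Y$, supported on $\Omega$, with $\|Y\|\le1$, $Y^\top u=\bar v$, $\|Y_{\cdot j}\|\le\lambda$, and $Y_{\cdot j}=\lambda C_{\cdot j}/\|C_{\cdot j}\|$ whenever $C_{\cdot j}\ne0$. Every random column has $\|C_{\cdot j}\|\ge(1-o(1))\sqrt{pm}>0$. Hence $\lambda^2|\Ir|\le\|Y\|_F^2\le m$.

For authentic $j$ we have $\sigma|\bar v_j|=\sqrt m$ and $|\bar v_j|\le\lambda\sqrt{k_j/m}$. So $\lambda\sigma\ge(1-o(1))\sqrt{m/p}$. For random $j$, the constraint then gives
\[
|\langle u,z_j\rangle|=|\bar v_j|\Big(\frac{\sigma k_j}m+\frac{\|C_{\cdot j}\|}\lambda\Big)\ge(2-o(1))\frac{\sqrt{pm}}\lambda\,|\bar v_j| .
\]
Summing $\bar v_j^2$ over all columns,
\[
1\le(1+o(1))\,\lambda^2\Big(pn+\frac{n_c}{4m}\Big)\le(1+o(1))\Big(\frac{pmn}{n_c}+\frac14\Big)\le\frac34+o(1),
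\]
which is a contradiction. \qed

\end{document}
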